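\documentclass[a4paper]{revtex4}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fI}{\mathfrak{I}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\Lqc}{\Lambda_{\mathrm{qc}}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{Message Transmission over Quantum Channels under a Jamming Budget:\\ Zero Capacity and Super-Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
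We study finite arbitrarily varying quantum channels (AVQCs) whose classical jammer pays for each channel state and has a fixed budget per channel use. Sender and receiver share no randomness. We show that the capacity for ordinary messages can be super-activated: for every $K$ there are two qubit AVQCs, each of zero capacity at budget $1$, whose product has positive capacity at budget $K$. For classical and classical-quantum channels such a product has zero capacity at every budget above $2$. With a larger second channel, the product attains any prescribed rate with perfect secrecy against the whole environment. For every finite AVQC we also determine up to which budget it can be activated by partners that are themselves jammed at arbitrarily small cost. The answer is a single-letter semidefinite program, the least cost of qc-symmetrization in the sense of Ahlswede, Bjelakovi\'c, Boche, and N\"otzel.

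These results rest on a structure theorem. Every state of $n$ systems of dimension $d$ is exactly an average of tensor products of unit-trace Hermitian operators that are, in the mean, arbitrarily close to states, and whose norms are bounded independently of $n$. This gives the jammer an attack that can be cheaper by an arbitrary factor than measuring a fake code word letter by letter. As a further application we find the leading order of the critical budget for weak signals mixed with noise that the jammer can shift in every direction. Super-activation of the message capacity remains open when neither channel has a budget.
\end{abstract}
\maketitle

\section{Introduction}

A quantum communication link often shares its medium with hostile users. An eavesdropper collects what leaks into the environment, and a jammer changes the noise from one channel use to the next. The jammer's resources are usually limited. The first question about such a link is therefore how much he must spend to stop all communication. The second is whether two links that he can stop separately can also be stopped together.

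A jammed link is modeled by the arbitrarily varying channel of \cite{BBT}. Without constraints, its capacity is either zero or equal to the capacity with shared randomness \cite{Ahl}. It is zero exactly when the channel is symmetrizable, that is, when the jammer can pose as a second sender \cite{Er,CN}. Csisz\'ar and Narayan \cite{CN} also treated a jammer with a budget. They found that the critical budget is the least cost of symmetrizing a single channel use.

Classical-quantum channels were treated in \cite{AB}. For arbitrarily varying quantum channels without a budget, the message capacity vanishes exactly when the channel is $L$-symmetrizable for every block length $L$ \cite{ABBN}. The same work introduced a single-letter condition called qc-symmetrizability, in which the channel state is produced by measuring a second input. An attack of this kind gave an AVQC that needs shared randomness to carry messages \cite{BN}. Jammers with quantum inputs are studied in \cite{BDNW}, and power-limited jammers on bosonic channels in \cite{NS}. Our jammer is classical throughout.

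Our starting point is the work of Boche, Cai, Deppe, and N\"otzel \cite{BCDN}. They hand the entire environment of an AVQC to an eavesdropper and study the resulting secrecy capacity. They show that it can be super-activated: two channels of zero secrecy capacity can have a product of positive secrecy capacity. One of their two channels already carries public messages, as in the classical example of \cite{BS}. For classical channels this is unavoidable, since their message capacity cannot be super-activated \cite{SBP}. For memoryless quantum channels, super-activation is known for the quantum capacity \cite{SY}, the zero-error capacity \cite{CCH}, and the private capacity \cite{ZW}. In those examples too, the factors can carry ordinary messages with vanishing error.

In this work we show that, under a jamming budget, two AVQCs that carry no messages at any positive rate can be super-activated, and that their product can even carry secret messages. The effect occurs for qubit channels that break entanglement. The critical budget of the product can exceed those of both factors by any factor.

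We then determine how far an arbitrary finite AVQC can be activated. Let $\Lqc$ be the least cost of a qc-symmetrization. Below $\Lqc$, the channel becomes useful together with a partner whose own critical budget is as small as we please. Above $\Lqc$, partners of sufficiently small critical budget do not help. This is a statement in the spirit of the potential capacities of \cite{WY}, and it gives qc-symmetrizability an exact operational meaning in every dimension.

The main difficulty is to prove that the partner has zero capacity. A classical jammer must imitate arbitrarily entangled code words of unbounded length. Measuring a fake code word letter by letter is too expensive, and an imitation that is only accurate on small groups of letters can be detected by the decoder. We construct an exact imitation that depends nonlinearly on the code word and uses expensive channel states only rarely.

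The budget is essential to this construction. We do not decide whether two AVQCs without any budget, as in \cite{BCDN}, can super-activate the message capacity.

\section{Preliminaries}

\subsection{Basic Properties and Notations}

All Hilbert spaces are finite-dimensional. We write $\mathcal{S}(A)$ for the states on $A$, $\mathcal{H}_1(A)$ for the Hermitian operators of trace one, $\pi$ for the maximally mixed state, and $\|\cdot\|_1$ for the trace norm. The probability distributions on a finite set $\Theta$ form the set $P(\Theta)$, and $Conv$ denotes the convex hull. Rates are in bits. The entropy $H$ and the mutual information $I$ are in nats.

A POVM is informationally complete if its elements span all operators. In dimension $d$ there is such a POVM $\{O_y\}$ with $d^2$ elements, and we fix one. Its dual basis $\{x_y\}$ lies in $\mathcal{H}_1(\mathbb{C}^d)$ and satisfies
\begin{equation}\label{dual}
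\sum_y \tr(O_yZ)\,x_y=Z\qquad\text{for every operator }Z .
\end{equation}
We put
\begin{equation}\label{const}
b:=1+\max_y\|x_y\|_1,\qquad c_d:=4(1+\ln d)\,b^{5/4}.
\end{equation}

Let $T$ assign to each operator $X$ on $A$, linearly, a linear map $T(X)$ from operators on $A$ to operators on $B$. We call $T$ \emph{symmetric} if $T(X)(Y)=T(Y)(X)$ for all $X,Y$. Tensor products of symmetric maps are symmetric, as one checks on product operators.

\subsection{Problem Definition and Basic Definitions}

\begin{definition}
An \textbf{AVQC} is a finite family $\fI=\{N_\theta:\theta\in\Theta\}$ of quantum channels from $A$ to $B$, together with a cost function $l:\Theta\to[0,\infty)$ whose minimum is $0$. We write $l_{\max}$ for its maximum, and
\[
N_{\theta^n}=\bigotimes_{i=1}^nN_{\theta_i},\qquad l(\theta^n)=\sum_{i=1}^n l(\theta_i),\qquad N_q=\sum_\theta q(\theta)N_\theta\quad(q\in P(\Theta)).
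\]
The sequence $\theta^n$ is \textbf{admissible} at budget $\Lambda>0$ if $l(\theta^n)\le n\Lambda$. The product $\fI\otimes\fJ$ consists of all tensor products of a member of $\fI$ with a member of $\fJ$, and their costs are added.
\end{definition}

On a product, one jammer controls both factors and divides his budget as he likes. The model without a budget is the case $l\equiv0$.

\begin{definition}
An $(n,J_n)$ \textbf{code} consists of states $\rho_1,\dots,\rho_{J_n}\in\mathcal{S}(A^{\otimes n})$ and a POVM $\{D_j\}$ on $B^{\otimes n}$. Its error for message $j$ and state sequence $\theta^n$ is $1-\tr(D_jN_{\theta^n}(\rho_j))$.

The \textbf{message capacity} $C(\fI,\Lambda)$ is the supremum of $\liminf\frac1n\log J_n$ over sequences of codes whose average error tends to zero, uniformly over admissible $\theta^n$.

Let $V_\theta$ be the channel to the environment in a Stinespring dilation of $N_\theta$. The \textbf{secrecy capacity} $C_s(\fI,\Lambda)$ requires in addition that the Holevo quantity of the uniform ensemble $\{V_{\theta^n}(\rho_j)\}_j$ tend to zero, uniformly over admissible $\theta^n$. With the maximal error in place of the average error we obtain $C_{s,\max}(\fI,\Lambda)$. A code has \textbf{perfect secrecy} if $V_{\theta^n}(\rho_j)$ does not depend on $j$.
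\end{definition}

Code words may be mixed and entangled, so stochastic encoders are included. Clearly $C_{s,\max}\le C_s\le C$.

\begin{definition}
The \textbf{critical budget} of $\fI$ is
\[
\Lambda^*(\fI):=\inf\{\Lambda>0: C(\fI,\Lambda)=0\}\in[0,\infty].
\]
\end{definition}

The message capacity is positive below $\Lambda^*$ and zero above it.

\begin{definition}\label{defsym}
A \textbf{symmetrizer} of $\fI$ is a family $q=(q_\sigma)_{\sigma\in\mathcal{S}(A)}$ in $P(\Theta)$ such that
\begin{equation}\label{sym}
N_{q_\sigma}(\rho)=N_{q_\rho}(\sigma)\qquad\text{for all }\rho,\sigma\in\mathcal{S}(A).
\end{equation}
We put $\cost(q):=\sup_\sigma\sum_\theta q_\sigma(\theta)l(\theta)$. The infimum of $\cost(q)$ over all symmetrizers is $\Lambda_1(\fI)$.

By (\ref{sym}), the map $\sigma\mapsto N_{q_\sigma}$ is affine, even if $\sigma\mapsto q_\sigma$ is not. It extends to a symmetric map $T_q$. We say that $q$ has \textbf{margin} $r$ if $T_q(\sigma+\Delta)\in Conv(\fI)$ for all states $\sigma$ and all traceless Hermitian $\Delta$ with $\|\Delta\|_1\le r$.
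\end{definition}

\begin{definition}
A POVM $M=\{M_\theta\}$ on $A$ is \textbf{symmetrizing} if $T_M(X):=\sum_\theta\tr(M_\theta X)N_\theta$ is symmetric. We put
\begin{equation}\label{sdp}
\Lqc(\fI):=\min\Bigl\{\lambda:\ M\text{ is symmetrizing and }\sum_\theta l(\theta)M_\theta\le\lambda\one\Bigr\}.
\end{equation}
\end{definition}

The existence of a symmetrizing POVM is the qc-symmetrizability of \cite{ABBN}. Formula (\ref{sdp}) is a semidefinite program in the data of one channel use. Minima and infima over empty sets are $\infty$.

\section{Main Results}

Our first theorem determines how far a channel can be activated.

\begin{theorem}\label{main}
Let $\fI$ be an AVQC with input dimension $d$.
\begin{enumerate}
\item[1)] For every AVQC $\fJ$,
\[
\Lambda^*(\fI\otimes\fJ)\le\Lqc(\fI)+2\Lambda^*(\fJ).
\]
\item[2)] Let $0<\Lambda<\Lqc(\fI)$ and $\epsilon>0$. There is an AVQC $\fJ$, consisting of entanglement-breaking channels on $\mathbb{C}^d$, such that
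\[
C(\fJ,\epsilon)=0\qquad\text{and}\qquad C(\fI\otimes\fJ,\Lambda)>0 .
\]
\item[3)] For the same $\Lambda,\epsilon$ and every $R>0$ there is an AVQC $\fJ'$ such that
\[
C(\fJ',\epsilon)=0\qquad\text{and}\qquad C_{s,\max}(\fI\otimes\fJ',\Lambda)\ge R .
\]
The codes can be chosen with perfect secrecy.
\end{enumerate}
In particular,
\begin{equation}\label{act}
\lim_{\epsilon\downarrow0}\ \sup\bigl\{\Lambda^*(\fI\otimes\fJ):\Lambda^*(\fJ)\le\epsilon\bigr\}=\Lqc(\fI).
\end{equation}
\end{theorem}

Thus $\fI$ can be super-activated at every budget strictly between $\Lambda^*(\fI)$ and $\Lqc(\fI)$. This interval can be very large.

\begin{corollary}\label{qubit}
For every $K>0$ there are AVQCs $\fI,\fJ$, consisting of entanglement-breaking qubit channels, such that
\[
C(\fI,1)=C(\fJ,1)=0\qquad\text{and}\qquad C(\fI\otimes\fJ,K)>0 .
\]
For every $R>0$ there is also an AVQC $\fJ'$, of larger dimension, with $C(\fJ',1)=0$ and $C_{s,\max}(\fI\otimes\fJ',K)\ge R$.
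\end{corollary}

The interval is empty for channels with a classical input. We call $\fI$ classical-quantum if there is an orthonormal basis in which every $N_\theta(\rho)$ depends only on the diagonal of $\rho$.

\begin{corollary}\label{cq}
If $\fI$ is classical-quantum, then $\Lambda_1(\fI)=\Lambda^*(\fI)=\Lqc(\fI)$. If $\fJ$ is classical-quantum as well, then $\Lambda^*(\fI\otimes\fJ)\le\Lambda^*(\fI)+\Lambda^*(\fJ)$.
\end{corollary}

The zero capacities in Theorem \ref{main} come from the following single-letter bound.

\begin{theorem}\label{bound}
Every AVQC satisfies $\Lambda_1(\fI)\le\Lambda^*(\fI)\le\Lqc(\fI)$. If $\fI$ has input dimension $d$ and a symmetrizer $q$ with margin $r\ge c_d$, then
\begin{equation}\label{marg}
\Lambda^*(\fI)\le\cost(q)+3c_d\,l_{\max}\,r^{-5/4}.
\end{equation}
\end{theorem}

What matters in (\ref{marg}) is that the last term is $o(l_{\max}/r)$. A symmetrizing POVM can need an additional cost of order $l_{\max}/r$, see (\ref{qclow}). The gain comes from a fact about multipartite states.

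\begin{theorem}\label{decomp}
Let $r\ge c_d$, let $n\in\mathbb{N}$, and let $\sigma$ be a state on $(\mathbb{C}^d)^{\otimes n}$. There are jointly distributed random states $\tau_1,\dots,\tau_n$ and random traceless Hermitian operators $\Delta_1,\dots,\Delta_n$ on $\mathbb{C}^d$, taking finitely many values, such that
\begin{equation}\label{dec}
\sigma=\E\bigl[(\tau_1+\Delta_1)\otimes\cdots\otimes(\tau_n+\Delta_n)\bigr]
\end{equation}
and, for every $i$,
\[
\|\Delta_i\|_1\le r\quad\text{always},\qquad\E\|\Delta_i\|_1\le c_d\,r^{-1/4}.
\]
\end{theorem}

Equation (\ref{dec}) is exact, and neither bound depends on $n$. With $\Delta_i=0$ it would say that $\sigma$ is fully separable.

Finally we consider weak signals. Let $\Phi$ be a channel from $A$ to $B$, and let $\omega_\theta$, $\theta\in\Theta$, be states on $B$. Suppose that $0\in\Theta$ is the only index of cost zero and that $\omega_0$ is an interior point of $Conv\{\omega_\theta\}$ in $\mathcal{H}_1(B)$. For traceless Hermitian $Z$ put
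\[
g(Z):=\min\Bigl\{\sum_{\theta\ne0}a_\theta l(\theta):\ a_\theta\ge0,\ \sum_{\theta\ne0}a_\theta(\omega_\theta-\omega_0)=Z\Bigr\}.
\]

\begin{corollary}\label{weak}
Under these assumptions let $\fI_p$ consist of the channels $\rho\mapsto p\,\Phi(\rho)+(1-p)\,\omega_\theta$. Then, as $p\downarrow0$,
\[
\Lambda^*(\fI_p)=\varrho\,p+O(p^{5/4}),\qquad\varrho:=\min_{c\in\mathcal{H}_1(B)}\ \max_{\rho\in\mathcal{S}(A)}g(\Phi(\rho)-c).
\]
\end{corollary}

\section{Characterization of Super-Activation}

\subsection{Previous Works and Connection to Open Problems}

We use one coding theorem from the literature.

\begin{lemma}[Csisz\'ar and Narayan \cite{CN}]\label{cn}
Let $W(y|a,\theta)$ be a classical arbitrarily varying channel with finite alphabets and a cost function $l$ with minimum $0$. Let $\mathcal{U}$ be the set of stochastic matrices $U(\theta|a)$ such that
\[
\sum_\theta U(\theta|a')W(y|a,\theta)=\sum_\theta U(\theta|a)W(y|a',\theta)\qquad\text{for all }a,a',y .
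\]
If
\[
0<\Lambda<\max_P\ \min_{U\in\mathcal{U}}\ \sum_{a,\theta}P(a)U(\theta|a)l(\theta),
\]
then the capacity of $W$ at budget $\Lambda$, with deterministic codes and average error, is positive.
\end{lemma}

The next two lemmas carry the symmetrization arguments of \cite{Er,CN,ABBN} over to our setting.

\begin{lemma}\label{nec}
If $C(\fI,\Lambda)=0$, then $\fI$ has a symmetrizer of cost at most $\Lambda$. If $\Lambda>\Lambda^*(\fI)$, then for every $L$ the AVQC $\fI^{\otimes L}$ has a symmetrizer of cost at most $L\Lambda$.
\end{lemma}

\begin{proof}
Take a finite set of input states and an informationally complete POVM on $B$. The resulting classical channel has zero capacity at budget $\Lambda$. By Lemma \ref{cn} and the minimax theorem, some $U\in\mathcal{U}$ satisfies $\sum_\theta U(\theta|a)l(\theta)\le\Lambda$ for every input $a$. By informational completeness, (\ref{sym}) holds on the chosen finite set. These conditions define closed subsets of the compact space $P(\Theta)^{\mathcal{S}(A)}$ with the finite intersection property. A point of their intersection is the required symmetrizer.

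For the second claim let $\Lambda^*(\fI)<\Lambda'<\Lambda$. For large $n$ we have $n\Lambda'\le\lfloor n/L\rfloor L\Lambda$. Codes for $\fI^{\otimes L}$ at budget $L\Lambda$ therefore give codes for $\fI$ at budget $\Lambda'$, with fewer than $L$ uses left idle. Hence $C(\fI^{\otimes L},L\Lambda)=0$, and the first claim applies.
\end{proof}

\begin{lemma}\label{suf}
Let $\beta<\frac12$. Suppose that for all large $n$ the AVQC $\fI^{\otimes n}$ has a symmetrizer $q$ with
\[
q_\sigma\{\theta^n: l(\theta^n)>n\Lambda\}\le\beta\qquad\text{for every state }\sigma .
\]
Then $C(\fI,\Lambda)=0$.
\end{lemma}

\begin{proof}
Consider an $(n,J)$ code and draw $\theta^n$ from $\frac1J\sum_{j'}q_{\rho_{j'}}$. The states $\omega_{jj'}:=N_{q_{\rho_{j'}}}(\rho_j)$ are symmetric in $j,j'$, and $D_j+D_{j'}\le\one$ for $j\ne j'$. The expected success probability is thus
\[
\frac1{J^2}\sum_{j,j'}\tr(D_j\omega_{jj'})\le\frac1{J^2}\Bigl(J+\binom J2\Bigr)=\frac12+\frac1{2J}.
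\]
Inadmissible sequences contribute at most $\beta$ to the expected error. So some admissible sequence causes an average error of at least $\frac12-\frac1{2J}-\beta$. At a positive rate $J$ tends to infinity, and the error stays bounded away from zero.
\end{proof}

\begin{remark}
Together with Markov's inequality, the two lemmas give
\[
\sup_L\frac1L\Lambda_1(\fI^{\otimes L})\le\Lambda^*(\fI)\le2\sup_L\frac1L\Lambda_1(\fI^{\otimes L}).
\]
For $l\equiv0$ this is the criterion of \cite{ABBN} used in \cite{BCDN}. It involves all block lengths, whereas (\ref{act}) and (\ref{marg}) involve only one.

We do not know whether, for $l\equiv0$, zero capacity implies qc-symmetrizability. If it does, Theorem \ref{main}, 1) excludes super-activation of the message capacity in that model. Related open questions ask whether entanglement-annihilating maps on matrix algebras must break entanglement \cite{AMH}, and whether incompatible measurements in every dimension violate some multipartite Bell inequality \cite{PGQ}. In those questions every factor of a product decomposition must lie in a given convex set. Theorem \ref{decomp} controls the factors only in the mean, which suffices when there is a budget.
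\end{remark}

\subsection{Proof of the Main Results}

We begin with a statement about classical random variables. If each variable depends only weakly on the others, then their centered mixed moments can be reproduced exactly by variables that are usually zero. The proof applies a measurement to the square root of their joint distribution. The filter in this measurement is of the kind used in unambiguous state discrimination \cite{Iv}.

\begin{lemma}\label{sparse}
Let $(Y_i)_{i\in U}$ be finitely many random variables with values in a finite set $\mathbf{Y}$, and let $0<\eta\le1$. There are jointly distributed random variables $s_i\in\{-1,0,1\}$ and $Y_i'\in\mathbf{Y}$, $i\in U$, with the following properties. For every $S\subset U$ and all real functions $h_i$ with $\E h_i(Y_i)=0$,
\begin{equation}\label{mom}
\E\prod_{i\in S}s_ih_i(Y_i')=\eta^{|S|}\,\E\prod_{i\in S}h_i(Y_i).
\end{equation}
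For every $i\in U$,
\begin{equation}\label{rare}
\Pr(s_i\ne0)\le\eta^2+I(Y_i;Y_{U\setminus\{i\}}).
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the joint distribution of the $Y_i$ and $P_i$ its marginals. Define the unit vectors
\[
\xi:=\sum_{y\in\mathbf{Y}^U}\sqrt{P(y)}\,|y\rangle,\qquad e_i:=\sum_{y\in\mathbf{Y}}\sqrt{P_i(y)}\,|y\rangle .
\]
On the $i$-th tensor factor put $\Pi:=|e_i\rangle\langle e_i|$, $Q:=\one-\Pi$, and $A_\pm:=Q\pm\eta\Pi$. The operators
\[
F_{\pm,y}:=\frac{1\pm\eta}{2}\,A_\pm|y\rangle\langle y|A_\pm,\qquad F_0:=(1-\eta^2)\Pi
\]
form a POVM, because $\sum_{\pm,y}F_{\pm,y}=Q+\eta^2\Pi$. Measure every factor of $\xi$ with its POVM. On outcome $(\pm,y)$ put $s_i=\pm1$ and $Y_i'=y$. On outcome $0$ put $s_i=0$ and give $Y_i'$ any fixed value.

Let $\hat h_i:=\sum_yh_i(y)|y\rangle\langle y|$. Since $h_i$ is centered, $\Pi\hat h_i\Pi=0$. Therefore
\[
A_\pm\hat h_iA_\pm=Q\hat h_iQ\pm\eta\,(Q\hat h_i\Pi+\Pi\hat h_iQ),
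\]
and
\[
\sum_yh_i(y)(F_{+,y}-F_{-,y})=\eta\,(Q\hat h_iQ+Q\hat h_i\Pi+\Pi\hat h_iQ)=\eta\,\hat h_i .
\]
The left side of (\ref{mom}) is thus $\eta^{|S|}\langle\xi|\bigotimes_{i\in S}\hat h_i|\xi\rangle$, which equals the right side.

Next, $\Pr(s_i\ne0)\le\eta^2+\|Q\xi\|^2$, where $Q$ acts on factor $i$. Let $P'$ be the product of $P_i$ and the distribution of $Y_{U\setminus\{i\}}$. The vector with entries $\sqrt{P'(y)}$ lies in the kernel of $Q$. Hence
\[
\|Q\xi\|^2\le\sum_y\bigl(\sqrt{P(y)}-\sqrt{P'(y)}\bigr)^2\le-2\ln\sum_y\sqrt{P(y)P'(y)}\le\sum_yP(y)\ln\frac{P(y)}{P'(y)},
\]
by $1-z\le-\ln z$ and Jensen's inequality. The last sum is $I(Y_i;Y_{U\setminus\{i\}})$.
\end{proof}

By multilinearity, (\ref{mom}) also holds for operator-valued $h_i$, with tensor products in place of products.

We now prove Theorem \ref{decomp}. To make the information in (\ref{rare}) small we condition on a random set of outcomes. This use of the chain rule is known as pinning or correlation rounding \cite{Mo,RT}. Brand\~ao and Harrow \cite{BH} used it to approximate few-body marginals by separable states. Here Lemma \ref{sparse} restores all the correlations that such an approximation loses.

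\begin{proof}[Proof of Theorem \ref{decomp}]
Let $u:=\lfloor(r/b)^{1/4}\rfloor\ge1$ and $\eta:=1/u$.

\emph{i) Measurement.} Let $Y_1,\dots,Y_n$ be the outcomes of measuring each system of $\sigma$ with $\{O_y\}$. By (\ref{dual}),
\begin{equation}\label{shadow}
\sigma=\E\,[x_{Y_1}\otimes\cdots\otimes x_{Y_n}].
\end{equation}
Fix $W\subset\{1,\dots,n\}$ and $i\notin W$. Again by (\ref{dual}), $\E[x_{Y_i}|Y_W]$ is the reduced state of system $i$ given the outcomes on $W$. In particular it is positive.

\emph{ii) Random partition.} Draw labels $a_1,\dots,a_n$ uniformly from $\{1,\dots,u^3\}$ and $t$ uniformly from $\{1,\dots,u^2\}$, independently of each other and of $Y$. Put
\[
W:=\{i:a_i<t\},\qquad U:=\{i:a_i=t\},\qquad w:=u^3-t+1 .
\]
For $i\notin W$ let $\tau_i:=\E[x_{Y_i}|W,Y_W]$ and $h_i(y):=x_y-\tau_i$. Then $h_i(y)$ is traceless and $\|h_i(y)\|_1\le b$.

Given $t$, $W$, and $Y$, the events $i\in U$ for $i\notin W$ are independent and have probability $1/w$. So (\ref{shadow}) gives
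\begin{equation}\label{thin}
\sigma=\E\Bigl[\bigotimes_{i\in W}x_{Y_i}\otimes\bigotimes_{i\in U}\bigl(\tau_i+w\,h_i(Y_i)\bigr)\otimes\bigotimes_{i\notin W\cup U}\tau_i\Bigr],
\end{equation}
where each factor stands in its own position $i$.

\emph{iii) Definition of the $\Delta_i$.} Condition on $t$, the labels, and $Y_W$. Each $h_i(Y_i)$ with $i\in U$ then has mean zero. Apply Lemma \ref{sparse} to the conditional distribution of $Y_U$. Put $\tau_i:=\pi$ for $i\in W$, and
\[
\Delta_i:=\begin{cases}x_{Y_i}-\pi,&i\in W,\\ (w/\eta)\,s_i\,h_i(Y_i'),&i\in U,\\ 0,&\text{otherwise.}\end{cases}
\]
Expand the tensor product over $U$ and use (\ref{mom}) on each term. This shows that $\bigotimes_{i\in U}(\tau_i+\Delta_i)$ and $\bigotimes_{i\in U}(\tau_i+wh_i(Y_i))$ have the same conditional expectation. Hence (\ref{thin}) gives (\ref{dec}). Also $\|\Delta_i\|_1\le bu^4\le r$.

\emph{iv) The mean of $\|\Delta_i\|_1$.} Fix $i$. We have $\Pr(i\in W)\le1/u$. The event $i\in U$ has probability $u^{-3}$ and is independent of $t$, the other labels, and $Y$, taken jointly.

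Put $W_v:=\{i'\ne i:a_{i'}<v\}$. On the event $i\in U$ we have $W=W_t$ and $U\setminus\{i\}=W_{t+1}\setminus W_t$. For fixed labels, the chain rule gives
\[
\sum_{v=1}^{u^2}I\bigl(Y_i;Y_{W_{v+1}\setminus W_v}\,\big|\,Y_{W_v}\bigr)\le H(Y_i)\le2\ln d .
\]
Averaging (\ref{rare}), we obtain $\Pr(s_i\ne0\,|\,i\in U)\le(1+2\ln d)/u^2$. Therefore
\[
\E\|\Delta_i\|_1\le\frac bu+bu^4\cdot\frac1{u^3}\cdot\frac{1+2\ln d}{u^2}=\frac{2b(1+\ln d)}{u}.
\]
Since $u\ge\frac12(r/b)^{1/4}$, this is at most $c_dr^{-1/4}$.
\end{proof}

Next we prove the two upper bounds on critical budgets.

\begin{proof}[Proof of Theorem \ref{main}, 1)]
We may assume that the right side is finite. Let $M$ be optimal in (\ref{sdp}), let $\Gamma>\Lambda^*(\fJ)$, and let $\delta>0$. By Lemma \ref{nec}, $\fJ^{\otimes n}$ has a symmetrizer $q'$ of cost at most $n\Gamma$.

Let $\sigma$ be an input state of $(\fI\otimes\fJ)^{\otimes n}$. Draw $\theta^n$ as the outcome of $M^{\otimes n}$ on the inputs of $\fI$. Then draw the state sequence of $\fJ$ from $q'$, evaluated at the conditional state on the inputs of $\fJ$. The averaged channel is $(T_M^{\otimes n}\otimes T_{q'})(\sigma)$. This tensor product is symmetric, so we have defined a symmetrizer.

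Given $\theta_1,\dots,\theta_{i-1}$, the symbol $\theta_i$ is the outcome of $M$ on some state. Its conditional mean cost is therefore at most $\Lqc(\fI)$. The deviations from these conditional means are uncorrelated and bounded by $l_{\max}$. By Chebyshev's inequality,
\[
\Pr\bigl(l(\theta^n)>n(\Lqc(\fI)+\delta)\bigr)\le\frac{l_{\max}^2}{n\delta^2}.
\]
By Markov's inequality, the cost spent on $\fJ$ exceeds $n(2\Gamma+\delta)$ with probability at most $\Gamma/(2\Gamma+\delta)<\frac12$. Lemma \ref{suf} gives zero capacity at budget $\Lqc(\fI)+2\Gamma+2\delta$. Now let $\delta\downarrow0$ and $\Gamma\downarrow\Lambda^*(\fJ)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
Lemma \ref{nec} gives $\Lambda_1\le\Lambda^*$. Theorem \ref{main}, 1) with a one-dimensional $\fJ$ gives $\Lambda^*\le\Lqc$.

Let $q$ have margin $r$. Let $\tau$ be a state and $\Delta\ne0$ a traceless Hermitian operator with $z:=\|\Delta\|_1/r\le1$. Then
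\[
T_q(\tau+\Delta)=(1-z)\,T_q(\tau)+z\,T_q(\tau+\Delta/z),
\]
and the last channel lies in $Conv(\fI)$. So $T_q(\tau+\Delta)=N_\mu$ for a distribution $\mu=\mu(\tau,\Delta)$ of mean cost at most
\begin{equation}\label{lin}
\cost(q)+l_{\max}\|\Delta\|_1/r .
\end{equation}
For $\Delta=0$ we take $\mu=q_\tau$.

Given a state $\sigma$ on $A^{\otimes n}$, draw $(\tau_i,\Delta_i)_i$ as in Theorem \ref{decomp}. Then draw the $\theta_i$ independently from $\mu(\tau_i,\Delta_i)$. By (\ref{dec}) the averaged channel is
\[
\E\bigotimes_iT_q(\tau_i+\Delta_i)=T_q^{\otimes n}(\sigma).
\]
We have thus defined a symmetrizer of $\fI^{\otimes n}$.

With probability at least $\frac23$ we have $\sum_i\|\Delta_i\|_1\le3nc_dr^{-1/4}$. In that case (\ref{lin}) bounds the conditional mean of $\frac1nl(\theta^n)$ by the right side of (\ref{marg}). The conditional variance is at most $l_{\max}^2/n$. Every budget above the right side of (\ref{marg}) is therefore exceeded with probability at most $\frac13+o(1)$, uniformly in $\sigma$. Lemma \ref{suf} completes the proof.
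\end{proof}

We now construct the activating channels. One sequence of them serves for all AVQCs of input dimension $d$.

\begin{proof}[Proof of Theorem \ref{main}, 2)]
If $d=1$ then $\Lqc(\fI)=0$ and there is nothing to prove. Let $d\ge2$ and $A':=\mathbb{C}^d$.

\emph{i) Definition of the partners.} For an integer $k\ge2$ put $r:=(3c_dk^2)^4$. Choose finite sets $\mathbf{X}_0,\mathbf{X}_1\subset\mathcal{H}_1(A')$ with
\begin{align*}
\mathcal{S}(A')&\subset Conv(\mathbf{X}_0)\subset\{x:\|x\|_1\le1+1/k\},\\
\{x\in\mathcal{H}_1(A'):\|x\|_1\le r+1\}&\subset Conv(\mathbf{X}_1)\subset\{x:\|x\|_1\le2r\}.
\end{align*}
This is possible because in each line the compact set on the left lies in the interior, relative to $\mathcal{H}_1(A')$, of the convex set on the right. The AVQC $\fJ_k$ is indexed by the disjoint union of $\mathbf{X}_0$ and $\mathbf{X}_1$. Its channels are
\begin{equation}\label{partner}
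\Psi_x(\rho):=p\rho+\bigl(p\,x+(1-2p)\pi\bigr)\tr\rho .
\end{equation}
The cost is $0$ on $\mathbf{X}_0$ and $kr$ on $\mathbf{X}_1$. As $p\to0$ the Choi states of the $\Psi_x$ tend to the maximally mixed state, which is interior to the separable states. We fix $p>0$ so small that every $\Psi_x$ is an entanglement-breaking channel.

\emph{ii) The partners are cheap to jam.} For a state $\sigma$ let $q_\sigma$ be a distribution on $\mathbf{X}_0$ with mean $\sigma$. The averaged channel maps a state $\rho$ to $p\rho+p\sigma+(1-2p)\pi$. So $q$ is a symmetrizer of cost $0$. By the choice of $\mathbf{X}_1$ it has margin $r$. Theorem \ref{bound} gives
\begin{equation}\label{cheap}
\Lambda^*(\fJ_k)\le3c_d\,kr\,r^{-5/4}=1/k .
\end{equation}

It remains to show that $C(\fI\otimes\fJ_k,\Lambda)>0$ for all large $k$. We suppose that this capacity vanishes for infinitely many $k$, and deduce $\Lqc(\fI)\le\Lambda$.

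\emph{iii) A limit of symmetrizers.} For each such $k$, Lemma \ref{nec} gives a symmetrizer $q^{(k)}$ of $\fI\otimes\fJ_k$ of cost at most $\Lambda$. For a state $\sigma$ on $A\otimes A'$ put
\[
X_\theta(\sigma):=\sum_xq^{(k)}_\sigma(\theta,x)\,x .
\]
The set $\mathbf{X}_1$ has probability at most $\Lambda/(kr)$. Hence
\begin{equation}\label{cons}
\sum_\theta\tr X_\theta(\sigma)=1,\qquad\sum_\theta l(\theta)\tr X_\theta(\sigma)\le\Lambda,\qquad\sum_\theta\|X_\theta(\sigma)\|_1\le1+\frac{1+2\Lambda}k .
\end{equation}
Define
\begin{align*}
G(\rho,\sigma)&:=\sum_\theta\tr\bigl(X_\theta(\sigma)\bigr)\,N_\theta(\rho_A),\\
Z(\alpha,\sigma)&:=\sum_\theta N_\theta(\alpha)\otimes X_\theta(\sigma),\\
F(\rho,\sigma)&:=\sum_\theta\tr\bigl(X_\theta(\sigma)\bigr)\,(N_\theta\otimes\id)(\rho)+Z(\rho_A,\sigma).
\end{align*}
By (\ref{partner}), the output for input $\rho$ under $q^{(k)}_\sigma$ is $pF(\rho,\sigma)+(1-2p)\,G(\rho,\sigma)\otimes\pi$. Its partial trace over $A'$ is $G(\rho,\sigma)$. The output is symmetric in $\rho$ and $\sigma$, so $G$ and $F$ are symmetric as well. These two symmetry conditions do not involve $p$.

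By (\ref{cons}) and Tychonoff's theorem, the functions $\sigma\mapsto(X_\theta(\sigma))_\theta$ have a cluster point under pointwise convergence as $k\to\infty$. From now on $X_\theta,G,Z,F$ refer to this cluster point. The symmetry of $G$ and $F$ and the first two relations in (\ref{cons}) persist. The third becomes $\sum_\theta\|X_\theta(\sigma)\|_1\le1$. Together with the first, it forces
\[
X_\theta(\sigma)\ge0\qquad\text{for all }\theta,\sigma .
\]

The function $G(\rho,\sigma)$ is a linear function of $\rho_A$. By symmetry, $G(\rho,\sigma)=G_0(\rho_A,\sigma_A)$ for a symmetric bilinear map $G_0$. Consequently
\begin{equation}\label{Fform}
F(\rho,\sigma)=\bigl(G_0(\,\cdot\,,\sigma_A)\otimes\id\bigr)(\rho)+Z(\rho_A,\sigma),\qquad\tr_{A'}Z(\alpha,\sigma)=G_0(\alpha,\sigma_A).
\end{equation}

\emph{iv) Product inputs.} Fix states $\alpha,\alpha'$ on $A$. The symmetry of $F$ for the inputs $\alpha\otimes\beta$ and $\alpha'\otimes\beta'$ reads
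\[
Z(\alpha,\alpha'\otimes\beta')-G_0(\alpha,\alpha')\otimes\beta'=Z(\alpha',\alpha\otimes\beta)-G_0(\alpha,\alpha')\otimes\beta .
\]
So the left side is an operator $S$ that does not depend on $\beta'$. By (\ref{Fform}), $\tr_{A'}S=0$.

For a unit vector $v\in A'$ choose $\beta'$ with $\langle v|\beta'|v\rangle=0$. Since $Z\ge0$, the operator $\langle v|S|v\rangle$ on $B$ is positive. These operators sum to zero over any orthonormal basis, so they all vanish, and $S=0$. Thus
\begin{equation}\label{prod}
Z(\alpha,\alpha'\otimes\beta')=G_0(\alpha,\alpha')\otimes\beta' .
\end{equation}

\emph{v) Entangled inputs.} Let $\tau$ be a state of full rank on $A$ and $\psi$ a purification of it on $A\otimes A'$. Insert $\alpha\otimes\beta$ and $\psi$ into the symmetry of $F$. By (\ref{Fform}) and (\ref{prod}), a term $G_0(\alpha,\tau)\otimes\beta$ cancels on both sides, and we are left with
\begin{equation}\label{choi}
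\sum_\theta N_\theta(\alpha)\otimes X_\theta(\psi)=\bigl(G_0(\,\cdot\,,\alpha)\otimes\id\bigr)(\psi).
\end{equation}
The state $\psi$ has full Schmidt rank. Hence $X_\theta(\psi)=\tr_A[(M_\theta\otimes\one)\psi]$ for some operators $M_\theta\ge0$, and a linear map on $A$ is determined by its action on one half of $\psi$. Equation (\ref{choi}) therefore says that
\[
\sum_\theta\tr(M_\theta\alpha')\,N_\theta(\alpha)=G_0(\alpha',\alpha)\qquad\text{for all states }\alpha,\alpha' .
\]
Taking traces shows that $M$ is a POVM. It is symmetrizing because $G_0$ is symmetric. By (\ref{cons}),
\[
\sum_\theta l(\theta)\tr(M_\theta\tau)\le\Lambda .
\]
The symmetrizing POVMs form a compact convex set, so such an $M$ exists for every state $\tau$, of full rank or not. By the minimax theorem, one $M$ works for all $\tau$. This means $\Lqc(\fI)\le\Lambda$, contrary to the hypothesis.

We take $\fJ:=\fJ_k$ with $k>1/\epsilon$ sufficiently large.
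\end{proof}

For secrecy we add a parallel channel that leaks nothing but is symmetrizable at no cost. Isometric channels with a jammer who controls the phases were used in this way in \cite{BCDN}. We reduce the amount of randomness by Ahlswede's method \cite{Ahl}.

\begin{proof}[Proof of Theorem \ref{main}, 3) and of (\ref{act})]
\emph{i) The additional channel.} Let $m$ be a multiple of $4$ with $\log(m/4)\ge R$. The AVQC $\fK$ has an input basis indexed by $\mathbb{Z}_m$. Its output basis is indexed by the subsets of $\mathbb{Z}_m$ with one or two elements. Its channels have cost zero and are given by the isometries
\[
|a\rangle\mapsto\zeta^{va}\,|\{a,s\}\rangle,\qquad s,v\in\mathbb{Z}_m,
\]
where $\zeta$ is a primitive $m$-th root of unity. For the POVM $M_{s,v}:=\frac1m|s\rangle\langle s|$ we find
\[
T_M(\sigma)(\rho)=\sum_{a,s}\rho_{aa}\sigma_{ss}\,|\{a,s\}\rangle\langle\{a,s\}|,
\]
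which is symmetric. So $\Lqc(\fK)=0$.

Choose $k>2/\epsilon$ with $C(\fI\otimes\fJ_k,\Lambda)>0$, and put $\fJ':=\fJ_k\otimes\fK$. Part 1) and (\ref{cheap}) give $\Lambda^*(\fJ')\le2/k<\epsilon$.

\emph{ii) Code books for $\fK$.} Let $J:=(m/4)^n$. Draw words $c_t(j)\in\mathbb{Z}_m^n$ independently and uniformly, for $t\in\mathbb{Z}_{n^2}$ and $1\le j\le J$. Call $t$ bad for $(j,s^n)$ if some $j'\ne j$ satisfies $c_t(j')_i\in\{c_t(j)_i,s_i\}$ for all $i$.

For fixed $(j,s^n)$ these events are independent in $t$, and each has probability at most $J(2/m)^n=2^{-n}$. There are at most $m^{2n}$ pairs $(j,s^n)$. The probability that some pair has $n$ bad indices is thus at most $m^{2n}n^{2n}2^{-n^2}$, which is less than one for large $n$. Fix code books in which every pair has fewer than $n$ bad indices.

\emph{iii) The code.} Take a code $(\rho_\gamma)_{\gamma=1}^{J_0}$ of positive rate for $\fI\otimes\fJ_k$ at budget $\Lambda$, with average error $e_n\to0$. For large $n$ we have $J_0\ge n^2$. To send $j$, the sender prepares
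\[
\frac1{J_0}\sum_{\gamma=1}^{J_0}\rho_\gamma\otimes|c_{\gamma\bmod n^2}(j)\rangle\langle c_{\gamma\bmod n^2}(j)| .
\]
The receiver decodes $\gamma$ and measures the outputs of $\fK$ in their basis. He then looks for the unique word of the corresponding code book whose letters lie in the observed sets. For every message and every admissible state sequence, the error is at most
\[
e_n+\frac{n\lceil J_0/n^2\rceil}{J_0}\le e_n+\frac2n .
\]
The environment of $\fK$ is one-dimensional, and the input of $\fI\otimes\fJ_k$ does not depend on $j$. So secrecy is perfect. The rate is $\log(m/4)\ge R$.

Finally, part 1) gives ``$\le$'' in (\ref{act}), and part 2) gives ``$\ge$''.
\end{proof}

\begin{remark}
The index $\gamma$ travels in parallel with the message over the whole block. A short prefix would not work, since the jammer could spend his whole budget on it. We keep the message secret but not $\gamma$, which is the weak code concept in the terminology of \cite{BCDN}. The jammer knows the code but does not observe the transmission.
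\end{remark}

\section{Applications}

\subsection{Investigation of the Critical Budget for Weak Signals}

We first prove Corollary \ref{weak}.

\begin{proof}
The function $g$ is finite, convex, and positively homogeneous. It is positive away from $0$, so the minimum defining $\varrho$ is attained. Put $p':=p/(1-p)$. Condition (\ref{sym}) holds for $\fI_p$ if and only if there is a $c\in\mathcal{H}_1(B)$ with
\begin{equation}\label{add}
\sum_\theta q_\sigma(\theta)\,\omega_\theta=\omega_0+p'\bigl(\Phi(\sigma)-c\bigr)\qquad\text{for all states }\sigma .
\end{equation}
Hence every symmetrizer costs at least $p'\varrho$.

Conversely, take an optimal $c$. For each $\sigma$ take optimal coefficients $a_\theta$ for $g(\Phi(\sigma)-c)$. Their sum is at most $\varrho/\min_{\theta\ne0}l(\theta)$. For small $p$ we may therefore put $q_\sigma(\theta):=p'a_\theta$ for $\theta\ne0$ and give the remaining weight to $0$. This is a symmetrizer of cost $p'\varrho$.

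Suppose that $Conv\{\omega_\theta\}$ contains the trace-norm ball of radius $\delta_0$ about $\omega_0$ in $\mathcal{H}_1(B)$. By (\ref{add}), $q$ has margin $r$ whenever $p'(1+r+\|c\|_1)\le\delta_0$. For small $p$ this allows $r=\delta_0/(2p)$. Theorem \ref{bound} now gives $p'\varrho\le\Lambda^*(\fI_p)\le p'\varrho+O(p^{5/4})$.
\end{proof}

The next example shows that a very simple channel can be super-activated.

\begin{example}
Consider a qubit depolarizing channel whose noise the jammer may polarize. Thus $\Phi=\id$ and $\omega_0=\pi$. The other states are the six eigenstates $\frac12(\one\pm P_j)$ of the Pauli matrices, each of cost $1$. The budget is the fraction of uses in which the jammer may act.

Here $g$ is the $\ell^1$-norm of the Bloch vector, so $\varrho=\sqrt3$. By (\ref{add}), a POVM is symmetrizing exactly when
\[
M_{j,+}-M_{j,-}=p'(P_j-z_j\one),\qquad j=1,2,3,
\]
for some real numbers $z_j$. Then $\tr(M_{j,+}+M_{j,-})\ge p'\|P_j-z_j\one\|_1\ge2p'$, so $\Lqc\ge3p'$. For $p\le\frac14$, equality is attained by $M_{j,\pm}=\frac{p'}2(\one\pm P_j)$. Hence
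\[
\Lambda^*(\fI_p)=\sqrt3\,p+O(p^{5/4}),\qquad\Lqc(\fI_p)=\frac{3p}{1-p}.
\]
Fix $\lambda$ with $\sqrt3<\lambda<3$. For small $p$ this channel has zero capacity at budget $\lambda p$, and Theorem \ref{main} super-activates it at that budget.
\end{example}

\subsection{Further Notes and Super-Activation}

We now prove Corollary \ref{qubit}, by activating one of the partners with another.

\begin{proof}
Let $M$ be a symmetrizing POVM for $\fJ_k$ with $\sum_xl(x)M_x\le\lambda\one$. By (\ref{partner}), there is a traceless $c$ with
\[
\sum_x\tr(M_x\sigma)\,x=\sigma+c\tr\sigma\qquad\text{for all }\sigma .
\]
Both sides are linear maps of $\sigma$. Their traces as linear maps give $\sum_x\tr(M_xx)=d^2$. Since $kr\sum_{x\in\mathbf{X}_1}\tr M_x\le d\lambda$,
\[
d^2\le\sum_x\|x\|_1\tr M_x\le\Bigl(1+\frac1k\Bigr)d+\frac{2d\lambda}k .
\]
For $d\ge2$ this yields
\begin{equation}\label{qclow}
\Lqc(\fJ_k)\ge\frac{k-1}2,\qquad\text{whereas}\qquad\Lambda^*(\fJ_k)\le\frac1k .
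\end{equation}
Take $d=2$ and $\fI:=\fJ_k$ with $k>2K+1$. Apply Theorem \ref{main} with $\Lambda=K$ and $\epsilon=1$.
\end{proof}

\begin{remark}
The two factors in this construction work on very different scales. To see why this helps, apply (\ref{dec}) to a singlet, in which the swap operator has expectation $-1$. If $\|\Delta_1\|_1\le r_1$, then
\[
1=-\E\tr[(\tau_1+\Delta_1)(\tau_2+\Delta_2)]\le\E\|\Delta_1\|_1+(1+r_1)\,\E\|\Delta_2\|_1 .
\]
The jammer imitates entanglement by rare large deviations that occur simultaneously. He can do this within either channel. He cannot do it across the two channels if the mean deviation he can afford in the second is far below $1/r_1$.

The same inequality shows that the bound $c_dr^{-1/4}$ in Theorem \ref{decomp} cannot be replaced by anything smaller than $1/(r+2)$. We do not know the optimal exponent.
\end{remark}

\begin{remark}
Entanglement between the two inputs is necessary in Corollary \ref{qubit} when $K>4$. If every code word is separable between them, the jammer can draw a product component of a fake code word and apply the symmetrizers of Lemma \ref{nec} to its two factors. The proof of Lemma \ref{suf} and Markov's inequality then exclude positive rates at every budget above $2\Lambda^*(\fI)+2\Lambda^*(\fJ)$.
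\end{remark}

It remains to prove Corollary \ref{cq}.

\begin{proof}
Let $\{|a\rangle\}$ be the distinguished input basis and let $q$ be a symmetrizer. Put $M_\theta:=\sum_aq_{|a\rangle\langle a|}(\theta)\,|a\rangle\langle a|$. Then
\[
T_M(\sigma)(\rho)=\sum_{a,a'}\sigma_{aa}\,\rho_{a'a'}\,N_{q_{|a\rangle\langle a|}}(|a'\rangle\langle a'|),
\]
which is symmetric by (\ref{sym}). Moreover $\sum_\theta l(\theta)M_\theta\le\cost(q)\one$. Hence $\Lqc\le\Lambda_1$, and Theorem \ref{bound} gives the first claim.

The tensor product of two symmetrizing POVMs is symmetrizing, so $\Lqc$ is subadditive. Therefore
\[
\Lambda^*(\fI\otimes\fJ)\le\Lqc(\fI)+\Lqc(\fJ)=\Lambda^*(\fI)+\Lambda^*(\fJ).\qedhere
\]
\end{proof}

\end{document}
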